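# LIMITS OF BASIS- AND TRIPARTITION IDENTIFICATION FOR LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

*What the signs of a tableau can prove, and at what cost*

**Abstract**

Berkelaar, Jansen, Roos and Terlaky showed how to pass between complementary bases and optimal tripartitions $(\mathcal B,\mathcal N,\mathcal T)$ of linear complementarity problems (LCPs) with sufficient matrices. They asked whether a Balinski-Tucker tableau can be built in strongly polynomial time from a maximal complementary solution. If no sign condition is imposed on the block of $\mathcal T$, we show that it can. Suppose, however, that the signs must prove that at least one index lies in $\mathcal T$. Then, already for P-matrices and a zero right-hand side, the task is polynomially equivalent to solving an arbitrary P-matrix LCP.

For row sufficient matrices we prove an unconditional bound. For every odd $n\ge7$ there is a problem of order $n$ whose tripartition is not determined by the signs of fewer than $2^{(n-5)/2}/n$ tableaus, complementary or not. In this class membership in $\mathcal T$ is coNP-complete even when a feasible complementary basis is given, and finding such a basis from a solution is equivalent to the P-matrix LCP. For $P_0$-matrices the latter task is NP-hard.

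**Key words:** Basis Recovery, Tripartitions, Balinski-Tucker Tableaus, Linear Complementarity Problems, Sufficient Matrices, Sign Patterns, Lower Bounds.

## 1 Introduction

A solved linear complementarity problem (LCP) has two standard descriptions. A pivot method ends with a feasible complementary basis. An interior point method ends with the tripartition $(\mathcal B,\mathcal N,\mathcal T)$, which records the variables that can be positive in a solution. Here $\mathcal T$ consists of the complementary pairs that vanish in every solution. Basis identification (BI) asks for a basis when a solution is known. Tripartition identification (TI) asks for the tripartition when a basis is known.

In linear programming (LP), Megiddo [16] gave a strongly polynomial BI-algorithm. Balinski and Tucker [1] constructed a tableau whose signs alone prove what the optimal partition is. Zhang [20] showed that this tableau can be found in strongly polynomial time once the necessary optimal solutions are at hand.

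Berkelaar, Jansen, Roos and Terlaky [2] carried BI and TI over to sufficient matrices, and noted that their BI-algorithm extends to column sufficient matrices. They close by asking whether Zhang's result extends too, starting from the tripartition and a maximal complementary solution. In this paper we answer that question, and we determine what happens when the sign properties behind their algorithms are relaxed.

Several of our bounds are relative to *P-LCP*, the problem of solving an LCP whose matrix is promised to be a P-matrix. It contains discounted games [10], and no polynomial algorithm for it is known. The interior point bounds, from Kojima et al. [13] to the recent ones of E.-Nagy and Végh [8] and Ma, Végh and Vladu [15], grow polynomially with the handicap of the matrix or of its best rescaling. Both can be exponential in the input length [8, 12]. For $P_0$-matrices the LCP is NP-complete [13]. These results concern problems that have yet to be solved, whereas in all our instances a solution is part of the input. We prove the following.

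- **Sufficient matrices.** The staircase part of a Balinski-Tucker tableau can be built from a maximal complementary solution in $\mathcal O(n^4)$ operations (Theorem 5.1). The definition in [2] asks for no more. But finding a complementary tableau whose signs prove that even one index, of our own choice, lies in $\mathcal T$ is as hard as P-LCP (Theorem 5.2). This covers every sign pattern that could serve as such a proof.
- **Row sufficient matrices.** A TI-algorithm that decides by the signs of tableaus must read exponentially many of them in the worst case (Theorem 5.4). This needs no complexity assumption, and non-complementary bases are allowed. Moreover, membership in $\mathcal T$ is coNP-complete (Theorem 5.3), and BI is equivalent to P-LCP (Theorem 4.1).
- **$P_0$-matrices.** BI is NP-hard, even for a skew-symmetric matrix with one column replaced by zero (Theorem 4.2).

Relaxing the sign properties of sufficient matrices within $\mathcal P_0$ gives eight classes. Unless P-LCP is polynomially solvable, the column sufficient matrices form the largest of these with a polynomial BI-algorithm (Corollary 5.1).

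The two main constructions are the following.

1. Four weakly coupled copies of a P-matrix LCP, in which every informative sign pattern reveals a solution.
2. Two chains of absolute values driven by one parameter. A single chain is a form of Murty's exponential example [17]. Running two such counters against each other to encode PARTITION is an idea of Disser and Skutella [7]. Our count of tableaus is an adversary argument of the kind used for restricted linear decision trees [18].

We write $E$ for the identity matrix, $e$ for the all-one vector, $e_j$ for a unit vector, $x\circ s$ for the componentwise product, and $t^+=\max(t,0)$. In complexity statements the data are rational, and denominators are cleared when convenient. Statement numbers in [2] refer to the report of March 1996.

Section 2 collects facts on principal pivoting, and Section 3 defines certificates. Sections 4 and 5 treat BI and TI. Section 6 lists some open problems.

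## 2 Principal Pivot Transform and Sign Properties

The problem LCP$(q,M)$ of order $n$ is
$$s=q+Mx,\qquad x\ge0,\quad s\ge0,\quad x\circ s=0 .$$
A *basis* is a set of $n$ independent columns of $[-M,E]$. Its *tableau* expresses the basic variables as affine functions of the nonbasic ones. The basis is *feasible* if the constant terms are nonnegative.

If $M_{\mathcal{II}}$ is nonsingular and $\mathcal J$ is the complement of $\mathcal I$, then $(x_{\mathcal I},s_{\mathcal J})$ is a *complementary basis*, which we denote by $\mathcal I$. Its tableau is the principal pivot transform
$$q^{\mathcal I}=\begin{pmatrix}-M_{\mathcal{II}}^{-1}q_{\mathcal I}\\ q_{\mathcal J}-M_{\mathcal{JI}}M_{\mathcal{II}}^{-1}q_{\mathcal I}\end{pmatrix},\qquad
M^{\mathcal I}=\begin{bmatrix}M_{\mathcal{II}}^{-1}&-M_{\mathcal{II}}^{-1}M_{\mathcal{IJ}}\\ M_{\mathcal{JI}}M_{\mathcal{II}}^{-1}&M_{\mathcal{JJ}}-M_{\mathcal{JI}}M_{\mathcal{II}}^{-1}M_{\mathcal{IJ}}\end{bmatrix}.$$
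Pivots of order one and two are called *diagonal* and *exchange* pivots. After a pivot we may rename the variables so that $s$ is basic again. The tableaus printed in [2] display $-M$, so their signs are opposite to ours.

The classes $\mathcal P$ and $\mathcal P_0$ consist of the matrices with positive and nonnegative principal minors, respectively. A matrix is *column sufficient* ($\mathcal{CS}$) if $x\circ Mx\le0$ implies $x\circ Mx=0$. It is *row sufficient* ($\mathcal{RS}$) if its transpose is column sufficient, and *sufficient* if it is both. Positive semidefinite matrices need not be symmetric.

**Proposition 2.1** [4, 5]

1. *If $M\in\mathcal P$, then $x\circ Mx\le0$ implies $x=0$, and LCP$(q,M)$ has exactly one solution for each $q$.*
2. *P-matrices and positive semidefinite matrices are sufficient, and $\mathcal{RS}\cup\mathcal{CS}\subset\mathcal P_0$. Adding a positive diagonal matrix to a $P_0$-matrix gives a P-matrix.*
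3. *The classes $\mathcal P,\mathcal P_0,\mathcal{RS},\mathcal{CS}$ are closed under principal pivoting and under taking principal submatrices.*
4. *If $M\in\mathcal{RS}$ and $q+Mx\ge0$ for some $x\ge0$, then LCP$(q,M)$ has a solution.*
5. *Let $m_{kk}=0$. If $M\in\mathcal{CS}$, then $m_{\ell k}\ne0$ implies $m_{k\ell}m_{\ell k}<0$. If $M\in\mathcal{RS}$, then $m_{k\ell}\ne0$ implies the same.*

Within $\mathcal P_0$, the sign properties in item 5 can fail in three ways.

**Definition 2.1** *A* defect *of $M\in\mathcal P_0$ is a $2\times2$ principal submatrix of some $M^{\mathcal I}$ which, up to the order of its indices, has one of the forms*
$$\mathrm R:\begin{bmatrix}0&0\\a&d\end{bmatrix},\qquad \mathrm C:\begin{bmatrix}0&a\\0&d\end{bmatrix},\qquad \mathrm N:\begin{bmatrix}0&0\\a&0\end{bmatrix}\qquad(a\ne0,\ d>0).$$
*For $\mathcal D\subseteq\{\mathrm R,\mathrm C,\mathrm N\}$, the class $\mathcal P_0[\mathcal D]$ consists of the $P_0$-matrices all of whose defects have a type in $\mathcal D$.*

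The next statement is a form of the characterization by Cottle and Guu [3].

**Proposition 2.2** *$\mathcal{RS}\subseteq\mathcal P_0[\{\mathrm R\}]$ and $\mathcal{CS}=\mathcal P_0[\{\mathrm C\}]$.*

**Proof:**
By Proposition 2.1, only $\mathcal P_0[\{\mathrm C\}]\subseteq\mathcal{CS}$ needs an argument. Let $s=Mx$ and $x\circ s\le0$, and suppose that $\mathcal G=\{i:x_is_i<0\}$ is nonempty. Pass to a complementary basis with the fewest nonzero nonbasic variables outside $\mathcal G$, and rename.

Let $k\notin\mathcal G$ and $x_k\ne0$, so that $s_k=0$. Then $m_{kk}=0$, since otherwise a diagonal pivot lowers the count. Also $m_{\ell k}=0$ for $\ell\in\mathcal G$, since otherwise $m_{k\ell}\ne0$ and an exchange pivot lowers the count. Hence $s_{\mathcal G}=M_{\mathcal{GG}}x_{\mathcal G}$. So $M_{\mathcal{GG}}+D$ is singular for a positive diagonal $D$, contrary to Proposition 2.1. □

We shall need perturbations of polynomial length. The *weight* of an integer polynomial is the sum of the absolute values of its coefficients.

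**Lemma 2.1** *Let the entries of $[-M,E,q]$ be integer polynomials in $\varepsilon$ of weight at most $u$, and put $\varepsilon_0=1/(n!\,u^n)$. Every minor of this matrix, and every entry of every tableau, has constant sign on $(0,\varepsilon_0]$.*

**Proof:**
A minor has weight at most $h=n!\,u^n$. If it is not identically zero, divide it by its lowest power of $\varepsilon$. The constant term is then at least $1$ in absolute value, and the other terms contribute at most $(h-1)/h$. Tableau entries are quotients of minors, up to sign. □

**Lemma 2.2** *Given integer $q$ and $M$, one can compute in strongly polynomial time an integer vector $\tilde q$, a positive multiple of some vector $q'\ge q$, with two properties. No tableau of LCP$(\tilde q,M)$ or LCP$(\tilde q,M^T)$ has a zero constant term. Every feasible basis of LCP$(\tilde q,M)$ is feasible for LCP$(q,M)$.*

**Proof:**
Take $q'=q+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)^T$ at the value $\varepsilon_0$ of Lemma 2.1, which serves for both $M$ and $M^T$. For a basis matrix $B$, each entry of $B^{-1}q'$ is a nonzero polynomial in $\varepsilon$. Its value at $\varepsilon=0$ is the corresponding entry of $B^{-1}q$. Both properties follow from Lemma 2.1. □

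## 3 Tripartitions and Certificates

### 3.1 Tripartitions

Let $\mathcal B$ be the set of indices $i$ with $x_i>0$ in some solution, let $\mathcal N$ be the same for $s_i$, and let $\mathcal T$ contain the remaining indices. A solution is *maximal complementary* if $x_{\mathcal B}>0$ and $s_{\mathcal N}>0$, and *strictly complementary* if $x+s>0$. Outside $\mathcal{CS}$ the sets $\mathcal B$ and $\mathcal N$ may overlap. We keep the word tripartition, and our lower bounds for TI concern $\mathcal T$ alone.

The next two lemmas are standard consequences of column sufficiency (cf. [2, 5]).

**Lemma 3.1** *Let $M\in\mathcal{CS}$. Any two solutions $(x,s)$ and $(x',s')$ satisfy $x\circ s'=0$. If $q\ge0$ and $\mathcal Z=\{i:q_i=0\}$, then every solution restricts to a solution of LCP$(0,M_{\mathcal{ZZ}})$, and the two problems have the same set $\mathcal T$.*

**Proof:**
The vector $(x-x')\circ M(x-x')=-x\circ s'-x'\circ s$ is nonpositive, hence zero. Comparison with the solution $(0,q)$ gives $x_i=0$ outside $\mathcal Z$, which proves the restriction property. Conversely, a small positive multiple of a solution of LCP$(0,M_{\mathcal{ZZ}})$ extends to a solution of LCP$(q,M)$. □

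**Lemma 3.2** *Let $A\in\mathcal{CS}$ have a nonnegative column $j$, and let $(x,s)$ solve LCP$(0,A)$ with $x_j+s_j>0$. Then $a_{jj}=0$, and $x_ia_{ij}=0$ for all $i$.*

**Proof:**
Consider $(x-\lambda e_j)\circ A(x-\lambda e_j)$ for small $\lambda>0$. Entry $i\ne j$ is $-\lambda x_ia_{ij}\le0$. Entry $j$ is $-\lambda(x_ja_{jj}+s_j)+\lambda^2a_{jj}$, which is nonpositive, and negative if $a_{jj}>0$. By column sufficiency all entries vanish. □

### 3.2 What the Signs of a Tableau Prove

In LP, all problems that share the sign pattern of a Balinski-Tucker tableau have the same optimal partition. We ask much less of a tableau for an LCP.

**Definition 3.1** *A feasible complementary tableau $(q,M)$* certifies *the index $j$ if $j\in\mathcal T$ for every LCP$(q',M')$ in which $M'$ is sufficient and $(q',M')$ has the same sign pattern as $(q,M)$.*

By Lemma 3.2, a tableau $(0,M)$ certifies $j$ if column $j$ is nonnegative and $m_{jj}>0$. This is how the TI-algorithm recognizes $\mathcal T$ [2, Lemma 5.4]. Other patterns certify as well, and the next lemma restricts all of them.

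The *negative graph* of a square matrix $A$ is the directed graph with an arc $i\to j$ whenever $a_{ij}<0$.

**Lemma 3.3** *Let $A$ have order at least two, a positive diagonal and a strongly connected negative graph. Then some positive semidefinite $A'$ with the sign pattern of $A$ satisfies $A'e=0$. In particular, the tableau $(0,A)$ certifies no index.*

**Proof:**
Through each arc of the negative graph choose a directed cycle $\mathcal C$. Let $L$ be the sum, over these cycles, of the matrices $\sum_{(i,j)\in\mathcal C}e_i(e_i-e_j)^T$. Then $Le=L^Te=0$. The diagonal of $L$ is positive, and off the diagonal $L$ is negative on the arcs and zero elsewhere. Each cycle contributes $\frac12\sum_{(i,j)\in\mathcal C}(x_i-x_j)^2$ to $x^TLx$, so $L$ is positive definite on $e^\perp$.

For each positive off-diagonal entry $a_{ij}$ choose a directed path $i=i_0,\dots,i_r=j$ in the negative graph, and form
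$$e_ie_j^T-\sum_{h=1}^{r}e_{i_{h-1}}e_{i_h}^T+\sum_{h=1}^{r-1}e_{i_h}e_{i_h}^T .$$
This matrix has zero row and column sums. Let $G$ be the sum of all these matrices.

For $t>0$, the matrix $A'=tL+G$ has the sign pattern of $A$, and $A'e=A'^Te=0$. For large $t$ it is positive definite on $e^\perp$, hence positive semidefinite. Since $(e,0)$ solves LCP$(0,A')$, that problem has $\mathcal T=\emptyset$. □

## 4 Lower Bounds for Basis Identification (BI)

In BI we are given $q$, $M$ and a solution, and must find a feasible complementary basis if one exists. For sufficient matrices, Algorithm 4.1 of [2] is strongly polynomial, uses $\mathcal O(n^3)$ operations, and never makes a zero variable positive. It extends to $\mathcal{CS}$ [2, Section 4.2].

### 4.1 Row Sufficient Matrices

**Lemma 4.1** *If $P\in\mathcal P$ and $r$ is any vector, then $M=\begin{bmatrix}0&0\\r&P\end{bmatrix}$ is row sufficient.*

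**Proof:**
For $v=(x_0,x)$ we have $v\circ M^Tv=(x_0\,r^Tx,\ x\circ P^Tx)$. If this is nonpositive, then $x=0$ because $P^T\in\mathcal P$. So the whole vector vanishes. □

**Theorem 4.1** *BI for row sufficient matrices is polynomially equivalent to P-LCP. Hardness holds even when the given solution is strictly complementary.*

**Proof:**
Given LCP$(p,P)$ with $P\in\mathcal P$, take $r=e-p$ in Lemma 4.1 and $q=(0,p)$. Thus $x_0$ acts like the artificial variable of Lemke [14]. The point $x_0=1$, $x=0$, $s_0=0$, $s=e$ is a strictly complementary solution. Row $0$ of $M$ vanishes, so $x_0$ is nonbasic in every complementary basis. Any feasible complementary basis therefore solves LCP$(p,P)$.

For the converse we use the familiar regularization $M+\varepsilon E$ (cf. [19]). Let $M\in\mathcal{RS}$, let LCP$(q,M)$ be solvable, and take $\tilde q$ from Lemma 2.2. By Proposition 2.1(4), LCP$(\tilde q,M)$ has a solution. The columns of its positive variables span $\mathbb R^n$, since otherwise some basis would have a zero constant term. They therefore form a complementary basis $\mathcal I$ with $\tilde q^{\mathcal I}>0$.

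Choose $\varepsilon$ by Lemma 2.1 for LCP$(\tilde q,M+\varepsilon E)$. The basis $\mathcal I$ has positive constant terms in that problem too. Its matrix is a P-matrix, so its unique solution reveals $\mathcal I$. By Lemma 2.2, $\mathcal I$ is feasible for LCP$(q,M)$. □

### 4.2 $P_0$-Matrices

The next proof rests on the hardness of finding a vertex of a polyhedron beyond a given hyperplane (cf. Fukuda, Liebling and Margot [9]).

**Theorem 4.2** *Consider matrices obtained from a skew-symmetric matrix by replacing one column by zero. They belong to $\mathcal P_0[\{\mathrm N\}]$. For these matrices, given a strictly complementary solution, it is NP-complete to decide whether a feasible complementary basis exists, and NP-hard to find one when it exists.*

**Proof:**
Each principal minor is zero or is a principal minor of a skew-symmetric matrix. So all are nonnegative, and those of odd order vanish. No complementary tableau therefore admits a diagonal pivot, and every defect has type N.

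Take a formula in $m$ variables with three literals per clause. Let $\Pi=\{v\ge0:Av\ge b\}$, with $v=(\xi,u)\in\mathbb R^{2m}$, be defined by
$$\xi_i\le1,\qquad u_i\ge2\xi_i-1\qquad(i=1,\dots,m),$$
and by requiring the literals of each clause, written as $\xi_i$ or $1-\xi_i$, to sum to at least $1$. Put $c^Tv=\sum_i(u_i-\xi_i)$ and
$$M=\begin{bmatrix}0&-A^T&0\\A&0&0\\c^T&0&0\end{bmatrix},\qquad q=\begin{pmatrix}0\\-b\\0\end{pmatrix},\qquad x=\begin{pmatrix}v\\y\\w\end{pmatrix}.$$
The choice $\xi=e/2$, $u=e$, $y=0$, $w=0$ is a strictly complementary solution.

Complementary bases correspond to square nonsingular submatrices of $A$, including the empty one. Their basic solutions have $y=0$ and $w=0$. The feasible ones thus give exactly the vertices $v$ of $\Pi$ with $c^Tv\ge0$.

At a vertex $u_i=(2\xi_i-1)^+$, so $c^Tv=-\sum_i\min(\xi_i,1-\xi_i)$. Hence $c^Tv\ge0$ forces $\xi$ to be a satisfying assignment. Conversely, a satisfying assignment $\xi$ gives the vertex $(\xi,\xi)$, at which $c^Tv=0$. Finally, a proposed basis can be checked in polynomial time. □

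## 5 Lower Bounds for Tripartition Identification (TI)

### 5.1 Balinski-Tucker Tableaus for Sufficient Matrices

Let $(q,M)$ be a feasible complementary tableau with $M$ sufficient, and let $\mathcal Z=\{i:q_i=0\}$. We call it a *staircase tableau* if $\mathcal Z\setminus\mathcal T$ has a partition $\mathcal Z_1,\dots,\mathcal Z_r$, with indices $j_h\in\mathcal Z_h$, such that the following holds for each $h$. Within the rows $\mathcal Z_h\cup\dots\cup\mathcal Z_r\cup\mathcal T$, column $j_h$ is positive on $\mathcal Z_h\setminus\{j_h\}$ and zero elsewhere.

By Proposition 2.1(5), row $j_h$ has the opposite signs on the same index set. The singleton sets $\mathcal Z_h$ can therefore be moved to the end, where they form a zero block. This is the structure of [2, Definition 5.2], which puts no sign condition on the block of $\mathcal T$. In this literal form the question of [2] has a positive answer, in the spirit of Zhang [20].

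**Theorem 5.1** *If $M$ is sufficient and a maximal complementary solution $(x,s)$ is given, then a staircase tableau can be found in strongly polynomial time, with $\mathcal O(n^4)$ operations.*

**Proof:**
Find a feasible complementary basis by the BI-algorithm, rename, and put $\mathcal Y=\mathcal Z$. We maintain that $\mathcal T\subseteq\mathcal Y$ and that $(x_{\mathcal Y},s_{\mathcal Y})$ solves LCP$(0,M_{\mathcal{YY}})$. Initially this holds by Lemma 3.1.

If $\mathcal Y\ne\mathcal T$, this solution is nonzero, so $x_j>0$ for some $j\in\mathcal Y$. Put $\mathcal J=\mathcal Y\setminus\{j\}$. Then $(x_{\mathcal J},s_{\mathcal J})/x_j$ solves LCP$(M_{\mathcal Jj},M_{\mathcal{JJ}})$. Apply the BI-algorithm to it, perform the resulting pivot in the full tableau, and rename. The vector $q$ and the columns chosen earlier vanish in the pivot rows, so they do not change.

Column $j$ is now nonnegative on $\mathcal Y$. It vanishes on $\mathcal T$, because the BI-algorithm makes no zero variable positive. By Lemma 3.2, $m_{jj}=0$, and $x_i=0$ for every $i\in\mathcal Y$ with $m_{ij}>0$. Let these indices together with $j$ form the next set $\mathcal Z_h$, and remove it from $\mathcal Y$. The invariant is preserved. There are at most $n$ rounds, each starting from a tableau of the original problem and the given solution. □

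Such a tableau need not prove anything about $\mathcal T$. We now show that the missing proof is as hard to find as a solution of P-LCP. If $M\in\mathcal P$ and $q=0$, then $(0,0)$ is the only solution and $\mathcal T$ contains every index. So the tripartition and a maximal complementary solution are known, and every complementary basis is feasible.

**Theorem 5.2** *The following problem is polynomially equivalent to P-LCP: given $M\in\mathcal P$, find a complementary tableau of LCP$(0,M)$ that certifies at least one index.*

*Its restriction to symmetric positive definite $M$ is equivalent, under strongly polynomial reductions, to minimizing a strictly convex quadratic function over the nonnegative orthant.*

**Proof:**
Given $M$, choose any index $j$, with complement $\mathcal J$. Solve LCP$(M_{\mathcal Jj},M_{\mathcal{JJ}})$ and pivot on the support of the $x$-part of the solution. Column $j$ becomes nonnegative, and its diagonal entry is positive. By Lemma 3.2 this tableau certifies $j$.

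For the converse, let LCP$(p,P)$ have integer data with $P\in\mathcal P$. Replace $p$ by the vector $\tilde p$ of Lemma 2.2. It suffices to find a feasible complementary basis of the new problem.

*Step 1: one block.* Put
$$F=\mathrm{diag}(P,P,1,1),\qquad f=(p,-p,1,-1).$$
For an index set $\mathcal I$ of $F$, with complement $\mathcal J$, let $z(\mathcal I)=f^{\mathcal I}$ be the vector of constant terms in LCP$(f,F)$. Let $y(\mathcal I)$ be the coefficient vector of $f^Tx$ in terms of the nonbasic variables $(s_{\mathcal I},x_{\mathcal J})$ of the system $s=Fx$. Explicitly,
$$y_{\mathcal I}=F_{\mathcal{II}}^{-T}f_{\mathcal I},\qquad y_{\mathcal J}=f_{\mathcal J}-(F_{\mathcal{IJ}})^TF_{\mathcal{II}}^{-T}f_{\mathcal I}.$$
Up to the signs of the entries in $\mathcal I$, these are the constant terms of LCP$(f,F^T)$. Three facts hold for every $\mathcal I$.

(a) Neither $z(\mathcal I)$ nor $y(\mathcal I)$ has a zero entry, by Lemma 2.2.

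(b) The vector $y(\mathcal I)$ has entries of both signs, since its last two entries are $1$ and $-1$.

(c) If all entries of $z(\mathcal I)$ have the same sign, then $\mathcal I$ yields a feasible basis of LCP$(p,P)$. Use its part in the first copy of $P$ if the sign is positive, and in the second copy otherwise.

*Step 2: four coupled blocks.* Let
$$M=\begin{bmatrix}F&H&-H&H\\H&F&H&H\\-H&H&F&H\\H&H&H&F\end{bmatrix},\qquad H=\varepsilon ff^T,$$
with $\varepsilon$ chosen by Lemma 2.1. Write the off-diagonal block $(a,b)$ as $\sigma_{ab}H$, and note that
$$\sigma_{13}\sigma_{14}\sigma_{23}\sigma_{24}=-1. \tag{1}$$
All principal minors are positive at $\varepsilon=0$, so $M\in\mathcal P$.

Fix a complementary basis $\mathcal I=(\mathcal I_1,\dots,\mathcal I_4)$, and for the moment let $\varepsilon$ tend to zero. The equations of block $a$ are
$$s^a=Fx^a+\tau_af,\qquad \tau_a=\varepsilon\sum_{b\ne a}\sigma_{ab}f^Tx^b .$$
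Let $u^a$ and $v^a$ be its nonbasic and basic vectors. Then
$$v^a=F^{\mathcal I_a}u^a+\tau_az(\mathcal I_a),\qquad f^Tx^a=y(\mathcal I_a)^Tu^a+\kappa_a\tau_a,$$
where $\kappa_a$ is a constant. Solving for the four numbers $\tau_a$ shows that, for $a\ne b$, block $(a,b)$ of $M^{\mathcal I}$ equals
$$\varepsilon\,\sigma_{ab}\,z(\mathcal I_a)\,y(\mathcal I_b)^T+\mathcal O(\varepsilon^2).$$
Write $z_i$ and $y_i$ for the entries of these vectors at index $i$ of $M$. Let $i$ lie in block $a$ and $j$ in block $b\ne a$. By (a) and Lemma 2.1, at the chosen $\varepsilon$ the entry $(i,j)$ of $M^{\mathcal I}$ is nonzero and has the sign of $\sigma_{ab}z_iy_j$.

*Step 3: reading off a solution.* Suppose that $(0,M^{\mathcal I})$ certifies an index. The diagonal of $M^{\mathcal I}$ is positive, so by Lemma 3.3 its negative graph is not strongly connected. The indices therefore split into nonempty sets $\mathcal U$ and $\mathcal V$ with no arc from $\mathcal U$ to $\mathcal V$. By Step 2,
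$$\sigma_{ab}z_iy_j>0\quad\text{for all } i\in\mathcal U \text{ in block } a \text{ and } j\in\mathcal V \text{ in block } b\ne a. \tag{2}$$

No block lies inside $\mathcal V$. Otherwise (2), with any fixed $i\in\mathcal U$, would contradict (b).

Nor can every block meet both sets. Otherwise choose indices of $\mathcal U$ in blocks 1 and 2, and indices of $\mathcal V$ in blocks 3 and 4. The product of the four inequalities (2) contradicts (1).

So some block $a$ lies inside $\mathcal U$. Fixing any $j\in\mathcal V$ in (2), we see that all entries of $z(\mathcal I_a)$ have the same sign. By (c), testing the parts of $\mathcal I$ in the eight copies of $P$ solves LCP$(p,P)$.

Both reductions use a number of arithmetic operations polynomial in the order, on numbers of polynomial length. Both preserve symmetry. Symmetric P-matrices are positive definite, and their LCPs are the optimality conditions of the quadratic programs in the statement. □

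**Remark 5.1** On these instances the first call to [2, Lemma 5.1] already produces a certificate. That call is therefore as hard as P-LCP, whichever driving column is chosen and whichever method solves the subproblem. The polynomial procedure of [2, Theorem 5.3] solves it by an interior point method, whose running time depends on the handicap. This dependence cannot be removed from that procedure unless P-LCP is polynomially solvable.

**Remark 5.2** A strongly polynomial algorithm for the symmetric case would give one for LP. Indeed, LP reduces in strongly polynomial time to finding the point of least norm in a simplex [6]. If the columns of $A$ are the vertices, that point is $Ax/e^Tx$, where $x$ minimizes the strictly convex function $\|Ax\|^2+(e^Tx-1)^2$ over $x\ge0$.

### 5.2 Row Sufficient Matrices

For sufficient matrices, the procedure of [2, Theorem 5.1] yields linearly many tableaus whose signs determine the tripartition. We show that a single zero row can raise the number needed to an exponential.

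Let $m\ge2$ and $n=2m+3$. Use the indices $0,\ 1,\dots,m,\ 1',\dots,m',\ \alpha,\ \omega$, and consider the system
$$\begin{aligned}
s_0&=0,\\
x_1-s_1&=x_0-w_1, & x_i-s_i&=x_{i-1}+s_{i-1}-w_i\quad(2\le i\le m),\\
x'_1-s'_1&=x_0-w'_1, & x'_i-s'_i&=x'_{i-1}+s'_{i-1}-w'_i\quad(2\le i\le m),\\
x_\alpha-s_\alpha&=\gamma-x_m-s_m-x'_m-s'_m,\qquad & x_\omega-s_\omega&=x_\alpha .
\end{aligned}\tag{3}$$
Solving successively for the variables $s$ gives $s=q+M_nx$. The matrix $M_n$ does not depend on $w$, $w'$ or $\gamma$. It is lower triangular, its first row is zero, and its other diagonal entries equal $1$. By Lemma 4.1 it is row sufficient.

Given $d\in\mathbb Z^m$ and a positive integer $\gamma$, choose an integer $k>\gamma+\sum_i|d_i|$ and put
$$w'_i=k\,3^{m-i},\qquad w_i=w'_i+d_i. \tag{4}$$
We shall use the fact that
$$\Big|\sum_i c_i3^{m-i}\Big|\ge1\quad\text{for every nonzero } c\in\{0,\pm1,\pm2\}^m, \tag{5}$$
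which holds because the leading nonzero term outweighs all later ones.

**Lemma 5.1** *For the data (4), $\omega\in\mathcal T$ if and only if $|d_1\pm d_2\pm\dots\pm d_m|\ge\gamma$ for all choices of signs.*

**Proof:**
Each value $x_0=\theta\ge0$ determines exactly one solution. Put $u_0=\theta$ and $u_i=x_i+s_i$. Complementarity gives $u_i=|u_{i-1}-w_i|$, and likewise for the primed chain. Also $s_\omega=0$ and $x_\omega=(\gamma-u_m-u'_m)^+$.

Let $\mathcal C_i=\{w_i\pm w_{i+1}\pm\dots\pm w_m\}$. By (4) all these numbers are positive. We claim that $u_m=\mathrm{dist}(u_{i-1},\mathcal C_i)$ for each $i$. This is clear for $i=m$. If it holds for $i+1$, then positivity of $\mathcal C_{i+1}$ gives
$$u_m=\mathrm{dist}(|u_{i-1}-w_i|,\mathcal C_{i+1})=\mathrm{dist}(u_{i-1}-w_i,\ \mathcal C_{i+1}\cup-\mathcal C_{i+1})=\mathrm{dist}(u_{i-1},\mathcal C_i).$$
The same holds for the primed chain. Hence the minimum of $u_m+u'_m$ over $\theta\ge0$ is the distance between $\mathcal C_1$ and $\mathcal C'_1$, and $\omega\in\mathcal T$ exactly when this distance is at least $\gamma$.

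By (5), points of $\mathcal C_1$ and $\mathcal C'_1$ with different sign sequences are at distance at least $k-\sum_i|d_i|>\gamma$. Points with the same sign sequence differ by the corresponding signed sum of the $d_i$. □

**Theorem 5.3** *Given a feasible complementary basis, deciding whether an index belongs to $\mathcal T$ is coNP-complete for row sufficient matrices. This holds even for the fixed matrices $M_n$, with only $q$ varying.*

**Proof:**
For any LCP, an index outside $\mathcal T$ is witnessed by a solution of polynomial length. For hardness take $\gamma=1$, and let $d$ be an instance of PARTITION [11]. By Lemma 5.1, $\omega\notin\mathcal T$ if and only if a partition exists. A feasible complementary basis is obtained by setting $x_0=0$ and solving (3) from top to bottom. □

**Theorem 5.4** *For each odd $n\ge7$ there is a vector $q$ with $\omega\in\mathcal T$ for LCP$(q,M_n)$ and with the following property. For every family of fewer than $2^{(n-5)/2}/n$ bases, complementary or not, there is a vector $\hat q$ such that*

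- *each basis in the family has the same tableau signs for $\hat q$ as for $q$, and*
- *$\omega\notin\mathcal T$ for LCP$(\hat q,M_n)$.*

**Proof:**
Fix $\gamma=2m-3$, $d_1=2\gamma$ and $k=8m$. Let $q$ correspond to $d_2=\dots=d_m=0$. For $a=(a_2,\dots,a_m)\in\{\pm1\}^{m-1}$, let $q_a$ correspond to $d_i=2a_i$ for $i\ge2$. In all cases $k>\gamma+\sum_i|d_i|$.

By Lemma 5.1, $\omega\in\mathcal T$ for $q$. For $q_a$, one signed sum equals $2\gamma-2(m-1)=\gamma-1$, so $\omega\notin\mathcal T$.

Only the $n$ constant terms of a tableau depend on the right-hand side. We show that each constant term changes sign for at most one $a$. Since there are $2^{m-1}=2^{(n-5)/2}$ vectors $a$, this proves the theorem.

*The form of a constant term.* System (3) arises from $s-M_nx=q$ by invertible row operations, so it has the same bases and tableaus. Each variable occurs in at most two equations of (3), with coefficients $\pm1$. Label the equations by their indices, and join two of them when they share a variable. The resulting graph $G$ consists of the cycle
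$$1,\ 2,\ \dots,\ m,\ \alpha,\ m',\ \dots,\ 2',\ 1',\ 1,$$
the node $\omega$ attached to $\alpha$, and the isolated node $0$.

A constant term is the product of the right-hand side of (3) with a row $y$ of the inverse basis matrix. This row spans the orthogonal complement of $n-1$ independent columns. Each such column imposes either $y_g=0$ at one node or $y_g=\pm y_h$ along an edge of $G$.

The restriction of $y$ to a connected component formed by these edges satisfies the same conditions. As the solution space has dimension one, $y$ is supported on a single component, and $|y_g|$ is constant there. After positive scaling, $y$ thus has entries in $\{0,\pm1\}$ and its support is connected in $G$. The constant term is then
$$y_\alpha\gamma-\sum_{i=1}^m y_id_i-k\sum_{i=1}^m(y_i+y_{i'})3^{m-i}. \tag{6}$$

*Case 1: $y_i+y_{i'}\ne0$ for some $i$.* By (5) the last term of (6) dominates. The sign is the same for $q$ and all $q_a$.

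*Case 2: $y_{i'}=-y_i$ for all $i$, and $y_1=y_\alpha=0$.* Removing $1$, $1'$ and $\alpha$ from $G$ separates the two chains. The support of $y$ is connected and meets either both chains or neither, so it meets neither. Hence (6) vanishes for all data.

*Case 3: $y_{i'}=-y_i$ for all $i$, and $(y_1,y_\alpha)\ne(0,0)$.* For $q$, the value of (6) is $\gamma(y_\alpha-2y_1)$. Its absolute value is at least $\gamma=2m-3$; let $\sigma$ be its sign. Passing to $q_a$ subtracts $2\sum_{i\ge2}y_ia_i$. The sign can change only if $2\sigma\sum_{i\ge2}y_ia_i\ge2m-3$. This forces $a_i=\sigma y_i$ for every $i\ge2$, which holds for at most one $a$. □

Consider a deterministic algorithm that learns about $q$ only from the signs of the tableaus it visits, as the criss-cross procedure of [2] does. By Theorem 5.4 it must visit at least $2^{(n-5)/2}/n$ tableaus, counting the initial one, before it can report that $\omega\in\mathcal T$. This holds even if it knows $M_n$ and may jump between arbitrary bases.

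### 5.3 The Range of the Identification Algorithms

Theorem 5.3 has no counterpart for column sufficient matrices unless NP = coNP. The proof uses artificial upper bounds, as in [13].

**Proposition 5.1** *For a matrix promised to be column sufficient, with a feasible complementary basis given, the set $\mathcal T$ has a proof of polynomial length that can be checked in polynomial time.*

**Proof:**
By Lemma 3.1 it suffices to treat LCP$(0,A)$. Choose $\Gamma$ of polynomial length such that each $j\in\mathcal B$ has a solution $x^*$ with $x^*_j=1$ and $x^*<\Gamma e$. This is possible by Cramer's rule.

Fix any $j$. By Brouwer's theorem there is an $\bar x\in[0,\Gamma]^n$ with $\bar x_j=1$ such that, for $i\ne j$,
$$\bar x_i<\Gamma\ \Rightarrow\ (A\bar x)_i\ge0,\qquad \bar x_i>0\ \Rightarrow\ (A\bar x)_i\le0 .$$
Such points form a finite union of rational polytopes, so one has polynomial length. We claim that $j\in\mathcal B$ if and only if $\bar x$ solves LCP$(0,A)$. One direction is immediate.

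For the other, let $j\in\mathcal B$. Choose $\lambda>0$, $\lambda\ne1$, with $\lambda x^*<\Gamma e$ and $(1-\lambda)(A\bar x)_j\le0$. Then $(\bar x-\lambda x^*)\circ A(\bar x-\lambda x^*)$ is nonpositive, hence zero. So $(A\bar x)_j=0$, and $(A\bar x)_i=\lambda(Ax^*)_i\ge0$ whenever $\bar x_i=\Gamma$. Thus $\bar x$ is a solution.

One such point for each $j$ proves what $\mathcal B$ is. By Lemma 3.1 the solutions are then the vectors $x\ge0$ with $Ax\ge0$, $(Ax)_{\mathcal B}=0$ and $x_i=0$ outside $\mathcal B$. Linear programming gives $\mathcal N$, and hence $\mathcal T$. □

**Corollary 5.1** *Let $\mathcal D\subseteq\{\mathrm R,\mathrm C,\mathrm N\}$, and let the input matrix be promised to lie in $\mathcal P_0[\mathcal D]$. For questions about $\mathcal T$, let a feasible complementary basis be given.*

1. *If $\mathcal D\subseteq\{\mathrm C\}$, then BI is strongly polynomial and membership in $\mathcal T$ is in NP $\cap$ coNP.*
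2. *Otherwise BI is at least as hard as P-LCP, and membership in $\mathcal T$ is coNP-complete. If $\mathrm N\in\mathcal D$, then BI is NP-hard.*

**Proof:**
Item 1 follows from Propositions 2.2 and 5.1 and [2, Section 4.2]. If $\mathrm R\in\mathcal D$, apply Proposition 2.2 and Theorems 4.1 and 5.3. If $\mathrm N\in\mathcal D$, the claims on BI follow from Theorem 4.2, since P-LCP is a search problem in NP.

It remains to treat $\mathcal T$ for $\mathrm N\in\mathcal D$. Given a formula in conjunctive normal form, take $q=0$. Use a variable $t$, variables $a_i,b_i$ for the two literals of each Boolean variable, and one further variable for each clause. Let the slacks of $t$ and $b_i$ be zero, and let the slack of $a_i$ be $b_i$. Let the slack of a clause be the sum of its literal variables minus $t$.

In a suitable order the matrix is strictly triangular, so it lies in $\mathcal P_0[\{\mathrm N\}]$. The slack basis is feasible. Complementarity forces $a_ib_i=0$, so a solution with $t>0$ exists if and only if the formula is satisfiable. □

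## 6 Summary and Subjects of Further Research

For sufficient matrices, a maximal complementary solution yields the staircase of a Balinski-Tucker tableau in strongly polynomial time. Finding a complementary tableau whose signs also prove that some index lies in $\mathcal T$ is as hard as P-LCP. For row sufficient matrices, short proofs by tableau signs need not exist at all. Allowing defects of type R or N makes both identification problems hard, in the senses of Corollary 5.1.

Three questions remain. First, Proposition 5.1 does not decide whether TI is polynomially solvable for all column sufficient matrices. Second, Theorem 5.2 concerns a single tableau, and we do not know how hard it is to find several complementary tableaus whose signs certify an index only jointly. Third, we do not know whether the exponent $n/2$ in Theorem 5.4 is best possible.

## References

[1] Balinski, M.L. and Tucker, A.W. (1969), Duality Theory of Linear Programs: A Constructive Approach with Applications, *SIAM Review* **11**, 347–377.

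[2] Berkelaar, A.B., Jansen, B., Roos, K. and Terlaky, T. (1996), Basis- and Tripartition Identification for Quadratic Programming and Linear Complementarity Problems, Report, March 6, 1996. Revised version in *Mathematical Programming* **86** (1999), 261–282.

[3] Cottle, R.W. and Guu, S.-M. (1992), Two Characterizations of Sufficient Matrices, *Linear Algebra and its Applications* **170**, 65–74.

[4] Cottle, R.W., Pang, J.S. and Stone, R.E. (1992), *The Linear Complementarity Problem*, Academic Press.

[5] Cottle, R.W., Pang, J.S. and Venkateswaran, V. (1989), Sufficient Matrices and the Linear Complementarity Problem, *Linear Algebra and its Applications* **114/115**, 231–249.

[6] De Loera, J.A., Haddock, J. and Rademacher, L. (2020), The Minimum Euclidean-Norm Point in a Convex Polytope: Wolfe's Combinatorial Algorithm is Exponential, *SIAM Journal on Computing* **49**, 138–169.

[7] Disser, Y. and Skutella, M. (2019), The Simplex Algorithm is NP-Mighty, *ACM Transactions on Algorithms* **15**(1), Article 5.

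[8] E.-Nagy, M. and Végh, L.A. (2026), Handicap Reduction for Linear Complementarity Problems, arXiv:2605.10701.

[9] Fukuda, K., Liebling, T.M. and Margot, F. (1997), Analysis of Backtrack Algorithms for Listing All Vertices and All Faces of a Convex Polyhedron, *Computational Geometry* **8**, 1–12.

[10] Jurdziński, M. and Savani, R. (2008), A Simple P-Matrix Linear Complementarity Problem for Discounted Games, *Lecture Notes in Computer Science* **5028**, 283–293.

[11] Karp, R.M. (1972), Reducibility among Combinatorial Problems, in *Complexity of Computer Computations*, Plenum Press, 85–103.

[12] Klerk, E. de and E.-Nagy, M. (2011), On the Complexity of Computing the Handicap of a Sufficient Matrix, *Mathematical Programming* **129**, 383–402.

[13] Kojima, M., Megiddo, N., Noma, T. and Yoshise, A. (1991), *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science **538**, Springer.

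[14] Lemke, C.E. (1965), Bimatrix Equilibrium Points and Mathematical Programming, *Management Science* **11**, 681–689.

[15] Ma, H., Végh, L.A. and Vladu, A. (2026), Newton Steps are Faster for Linear Complementarity Problems, arXiv:2611.07815.

[16] Megiddo, N. (1991), On Finding Primal- and Dual-Optimal Bases, *ORSA Journal on Computing* **3**, 63–65.

[17] Murty, K.G. (1980), Computational Complexity of Parametric Linear Programming, *Mathematical Programming* **19**, 213–219.

[18] Ukkonen, E. (1983), Exponential Lower Bounds for Some NP-Complete Problems in a Restricted Linear Decision Tree Model, *BIT* **23**, 181–192.

[19] Venkateswaran, V. (1993), An Algorithm for the Linear Complementarity Problem with a $P_0$-Matrix, *SIAM Journal on Matrix Analysis and Applications* **14**, 967–977.

[20] Zhang, S. (1994), On the Strict Complementary Slackness Relation in Linear Programming, in *Advances in Optimization and Approximation* (D.-Z. Du and J. Sun, eds.), Kluwer, 347–361.
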